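\documentclass[letterpaper,10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{probl}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ex}[1]{\mathbb{E}\left[ #1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[ #1\right]}

\title{The Least Connected Network Size for Random Graphs and Their Unions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-agent network with random communications, an added agent is one more node that must be reached, but it is also a relay for the others. This paper determines which effect prevails. We prove that, for every edge probability $p$, the probability that an Erd\H{o}s-R\'{e}nyi graph on $n$ nodes is connected decreases in $n$ down to a single worst size and increases thereafter. We show that the worst size is within an absolute constant of $\log 2/|\log(1-p)|$, and we compute the limiting offset. For an arbitrary underlying graph on $n$ nodes, we show that an agent able to communicate with all others cannot lower the probability of connectedness once $(1-p)^{n-1}\le 1/2$, and that the constant $1/2$ is best possible. The results carry over to unions of random graphs.
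\end{abstract}

\section{Introduction}\label{sec:intro}
Random graphs are a standard model for multi-agent networks whose links fail unpredictably~\cite{hatano05,mesbahi10}. Coordination over such a network typically requires that its graph, or a union of its graphs over time, be connected. A designer often has little control over the quality of a link, but can choose how many agents to deploy.

Bjorkman, Hale, Lamkin, Robinson, and Thompson~\cite{bjorkman19}, continuing~\cite{hale17}, accordingly treat the number of nodes $n$ and the edge probability $p$ as finite, unrelated parameters. They bound the probability of connectedness from below, and for $p\ge 0.8$ they observe numerically a modest improvement as $n$ grows. This raises a question about the probability itself: with $p$ held fixed, when is a larger network more likely to be connected than a smaller one? For Erd\H{o}s-R\'{e}nyi graphs the probability equals $1$ at $n=1$ and tends to $1$ as $n\to\infty$, so it is not monotone. We know of no earlier work that determines its shape in between.

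We show that, for every $p$, it has exactly one valley. More precisely, there are numbers
\[
1=p_1>p_2=\tfrac12>p_3=1-\tfrac1{\sqrt2}>p_4>\cdots
\]
such that passing from $n$ to $n+1$ nodes helps if $p>p_n$ and hurts if $p<p_n$. For $n\ge2$ they satisfy $(1-p_n)^{n-1}\ge 1/2$. Thus an added agent does no harm once each existing agent is at least as likely as not to have a neighbor. We prove this bound for every underlying graph in the model of~\cite{bjorkman19}. We also show that $\log 2/|\log(1-p_n)|-n$ converges to an explicit constant, and we give a bound on the probability of connectedness that holds for all $n$ at once and is tight up to a constant factor.

Our proofs combine two descriptions of connectedness. The first uses order statistics of exponential random variables. It is a form of Sellke's construction~\cite{sellke83}, and a discrete version was used by van der Hofstad and Spencer~\cite{hofstad06} to count connected graphs. We analyze it with monotone likelihood ratios~\cite{karlin68}. The second splits one component into two. It starts from the decomposition behind a classical recurrence for connected graphs (see~\cite{mallows68}) and counts splits in two ways, as Pitman~\cite{pitman99} did for forests.

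The closest earlier results are asymptotic. Gilbert~\cite{gilbert59} showed that for fixed $p$ the probability of being disconnected is asymptotic to $n(1-p)^{n-1}$, so that adding nodes eventually helps. Stepanov~\cite{stepanov70} found the probability of connectedness up to a factor $1+o(1)$ whenever $np$ is bounded away from zero. His formula already indicates the location and depth of the valley to leading order as $p\to0$. It cannot order consecutive sizes near the minimum, and it makes no assertion about any given $p$.

Related work on network reliability gives bounds in terms of cuts~\cite{lomonosov72}, approximations in terms of degrees~\cite{brown24}, and comparisons among graphs with the same numbers of nodes and edges~\cite{landgren24}. Our results differ in that they are exact comparisons between networks of different sizes.

Section~\ref{sec:review} fixes notation and states the problem. Section~\ref{sec:ratios} studies ratios of consecutive probabilities, and Section~\ref{sec:main} uses them to prove the main results. Section~\ref{sec:specific} treats specific graphs, and Section~\ref{sec:conclusion} concludes.

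\section{Review of Random Graphs and Problem Statement}\label{sec:review}
This section describes the model, states the problem, and explains why asymptotic formulas do not solve it. We write $[n]=\{1,\dots,n\}$.

\subsection{Basic Graph Theory}
All graphs are finite, simple, and undirected, and $K_n$ is the complete graph on $[n]$. For a graph $G$, we let $G^+$ be the graph obtained by adding one node adjacent to every node of $G$, so that $K_n^+=K_{n+1}$. The node sets of the components of a graph form a partition of its nodes. We call the members of a partition $\pi$ its \emph{blocks} and write $|\pi|$ for their number.

\subsection{Random Graphs}
Let $G$ be connected and let $p\in(0,1)$. As in~\cite{bjorkman19}, a random graph $\hat G\in\mathcal G(G,p)$ keeps each edge of $G$ independently with probability $p$. We set
\[
R(G)=\mathbb P[\hat G\text{ is connected}],\qquad P_n=R(K_n),\qquad r_n=P_{n+1}/P_n,
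\]
and we show the dependence on $p$ only when needed. Throughout,
\[
q=1-p=e^{-t},\qquad y=1/q,\qquad v=y-1=p/q,\qquad L=\log 2 .
\]
The union of $T$ independent graphs from $\mathcal G(G,p)$ has the law $\mathcal G(G,1-q^T)$~\cite{bjorkman19}. Taking a union therefore replaces $t$ by $Tt$.

Counting connected graphs on at most four nodes gives
\[
P_1=1,\quad P_2=p,\quad P_3=p^2(1+2q),\quad P_4=p^3(1+3q+6q^2+6q^3),
\]
and hence
\begin{equation}\label{eq:small}
P_3-P_2=pq(1-2q),\qquad P_4-P_3=3p^2q^2(1-2q^2).
\end{equation}

\subsection{Problem Statement}
\begin{probl}\label{prob:main}
Given an arbitrary $p\in(0,1)$, determine the sizes $n$ at which an added node makes connectedness more likely, that is, at which $P_{n+1}>P_n$. In particular, find the size at which $P_n$ is least. \hfill$\diamond$
\end{probl}

\subsection{Differences with Asymptotic Analyses}
For $c>0$, define
\[
\rho(c)=\frac{c}{e^c-1}\in(0,1),\qquad \Phi(c)=\frac{d}{dc}\big[c\log(1-e^{-c})\big]=\log(1-e^{-c})+\rho(c).
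\]
Differentiation gives $\Phi'=\rho\,(2-c-\rho)/c$, and $c+\rho=c/(1-e^{-c})$ is increasing. So $\Phi$ first increases and then decreases to the limit $0$. Since $\rho(L)=L$, it follows that
\begin{equation}\label{eq:Phi}
\Phi(c)\text{ has the sign of }c-L,\qquad \Phi'(L)=2(1-L),\qquad c\log(1-e^{-c})\ge -L^2 .
\end{equation}

\begin{proposition}[From~\cite{stepanov70}]\label{prop:stepanov}
As $n\to\infty$, uniformly for $c=nt$ in compact subsets of $(0,\infty)$,
\[
P_n=(1+o(1))\,(1-\rho(c))\,(1-e^{-c})^n .
\]
\hfill$\blacklozenge$
\end{proposition}

Near $c=L$, consecutive values of the main term differ by a factor $1+o(1)$. The error term is thus large enough to hide any number of local minima. At finite sizes the main term can even move in the wrong direction.

\begin{example}\label{ex:quarter}
Let $p=1/4$. For $n=1,2,3,4$, the main term in Proposition~\ref{prop:stepanov} is approximately $0.034$, $0.050$, $0.072$, $0.102$, which increases. The true probabilities are approximately $1$, $0.250$, $0.156$, $0.143$, which decrease. \hfill$\lozenge$
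\end{example}

We will use Proposition~\ref{prop:stepanov} only to obtain limiting statements.

\section{Order Statistics and Ratios of Connection Probabilities}\label{sec:ratios}
This section derives the properties of $r_n$ needed to solve Problem~\ref{prob:main}. We begin with a known representation, whose proof we include for completeness.

\begin{lem}[Cf.~\cite{sellke83,hofstad06}]\label{lem:order}
Let $\xi_{1:n}\le\dots\le\xi_{n:n}$ be the order statistics of independent exponential random variables $\xi_1,\dots,\xi_n$ of rate $t$. Then
\[
P_{n+1}=\Prob{\xi_{k:n}\le k\text{ for all }k\in[n]}.
\]
In particular, $P_{n+1}\le(1-q^n)^n$.
\end{lem}
\emph{Proof:}
Explore the random graph from node $n+1$. Each step takes one node that has been reached but not yet processed and reveals its edges to all unreached nodes. At step $k$, each unreached node is reached independently with probability $p=\Prob{\xi_i\le k\mid \xi_i>k-1}$. We may therefore let node $i$ be reached at step $\lceil\xi_i\rceil$, provided that this step takes place. Given that the first $k$ steps take place, step $k+1$ does so exactly when $\xi_{k:n}\le k$. The graph is connected exactly when $n+1$ steps take place.
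\hfill$\blacksquare$

This representation shows that $r_n$ is an explicit factor times a monotone one.

\begin{lem}\label{lem:monotone}
The quantity $r_n/(npq^{n-1})$ is strictly increasing in $n\ge1$ and nondecreasing in $p$.
\end{lem}
\emph{Proof:}
For $s>0$, define
\[
h_0(s)=1,\qquad h_n(s)=\int_0^s e^{tu}h_{n-1}(u+1)\,du,\qquad \psi_n(s)=\frac tv\cdot\frac{h_n(s)}{h_{n-1}(s)} .
\]
The order statistics have density $n!\,t^ne^{-t(x_1+\dots+x_n)}$ on $0\le x_1\le\dots\le x_n$. With $u_k=k-x_k$, the event in Lemma~\ref{lem:order} becomes $0\le u_1\le1$ and $0\le u_{k+1}\le u_k+1$. Hence
\[
P_{n+1}=n!\,t^nq^{n(n+1)/2}h_n(1),\qquad r_n=npq^{n-1}\psi_n(1).
\]
Let $U_{n,s}$ have density $e^{tu}h_{n-1}(u+1)/h_n(s)$ on $[0,s]$. Then
\begin{equation}\label{eq:psi}
\psi_1(s)=\frac{y^s-1}{y-1},\qquad \psi_{n+1}(s)=\Ex{\psi_n(U_{n,s}+1)} .
\end{equation}
Decreasing $s$ conditions $U_{n,s}$ on an initial interval, so $U_{n,s}$ is strictly stochastically increasing in $s$.

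It is also stochastically increasing in $t$. To see this, fix $t<t'$ and suppose that $h_{n-1}(s;t')/h_{n-1}(s;t)$ is nondecreasing in $s$, as is true for $n=1$. Then
\[
e^{(t'-t)u}\,\frac{h_{n-1}(u+1;t')}{h_{n-1}(u+1;t)}
\]
is increasing in $u$. This function is proportional to the likelihood ratio of the two laws of $U_{n,s}$, which gives the stochastic ordering. Its mean under the law with parameter $t$ is $h_n(s;t')/h_n(s;t)$, which is therefore nondecreasing in $s$. This completes the induction.

The function $\psi_1(s)$ is strictly increasing in $s$. For $s\ge1$ it is nondecreasing in $t$, being the slope of a chord of the convex function $x\mapsto x^s$. By~\eqref{eq:psi} and induction, every $\psi_n$ has both properties on $s\ge1$. Finally,
$\psi_{n+1}(1)=\Ex{\psi_n(U_{n,1}+1)}>\psi_n(1)$.
\hfill$\blacksquare$

\begin{remark}
The numbers $P_ny^{n(n-1)/2}$ are the cumulants of a lognormal law. Weak monotonicity in $n$ can therefore also be deduced from Thorin's theorem that this law is a generalized gamma convolution~\cite{thorin77}. \hfill$\lozenge$
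\end{remark}

The same representation gives an explicit lower bound on $P_n$.

\begin{lem}\label{lem:tent}
For $n\ge2$ and $\tau=\tanh(nt/4)$, we have $P_n\ge\frac14\tau(1+\tau)(1-q^n)^n$.
\end{lem}
\emph{Proof:}
The function $\theta(x)=(1-q^x)/(1-q^n)$ is concave, with $\theta(0)=0$, $\theta(n/2)=(1+\tau)/2$, and $\theta(n)=1$. Hence
\begin{equation}\label{eq:tent}
\theta(x)\ge\min\Big\{(1+\tau)\frac xn,\ 1-(1-\tau)\frac{n-x}n\Big\}\quad\text{for }0\le x\le n,
\end{equation}
where the first term is the smaller one for $x\le n/2$.

Apply Lemma~\ref{lem:order} with $m=n-1$ variables and condition on all of them being at most $n$. The variables $V_i=\theta(\xi_i)$ are then independent and uniform on $[0,1]$, and
$P_n\ge(1-q^n)^{n-1}\,\Prob{A_{1+\tau}\cap B}$, where
\[
A_a=\{V_{k:m}\le ak/n\text{ for all }k\},\qquad
B=\{V_{k:m}\le1-(1-\tau)(n-k)/n\text{ for all }k\}.
\]
Daniels' identity~\cite{daniels45} states that $\Prob{V_{k:m}\ge bk/m\text{ for all }k}=1-b$ for $b\in[0,1]$. Applied to the variables $1-V_i$ with $b=(1-\tau)m/n$, it gives $\Prob B\ge\tau$.

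The event $A_a$ first fails at index $k$ when $k-1$ of the variables meet the first $k-1$ constraints and the other $n-k$ exceed $ak/n$. By scaling, this has probability $b_ka^{k-1}(1-ak/n)_+^{n-k}$, where $b_k$ does not depend on $a$. Changing $a$ from $1$ to $1+\tau$ multiplies this probability by at most $(1+\tau)^{k-1}e^{-\tau k}\le1/(1+\tau)$. Summing over $k$ gives $\Prob{A_{1+\tau}}\ge\tau/(1+\tau)$.

Both events are decreasing in each of the independent variables $V_i$, so they are positively correlated by Harris' inequality~\cite{harris60}. The lemma follows because $1-q^n=4\tau/(1+\tau)^2$.
\hfill$\blacksquare$

We now turn to an arbitrary connected graph $G$ on $n$ nodes. For a partition $\pi$ of its nodes, let $Q(\pi)$ be the probability that $\pi$ is the partition of $\hat G$ into components, and set
\[
w(\pi)=Q(\pi)\prod_{B\in\pi}(1-q^{|B|}),\qquad W_j=\sum_{|\pi|=j+1}w(\pi).
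\]
The enlarged graph is connected exactly when the added node is joined to every component, so
\begin{equation}\label{eq:W}
R(G^+)=\sum_{j=0}^{n-1}W_j,\qquad W_0=(1-q^n)R(G).
\end{equation}
To compare consecutive terms of this sum, define
\[
g(x)=\frac{y^x-1}{x}=\int_0^te^{xu}\,du,\qquad d(k,l)=g(k+l)\left(\frac k{g(l)}+\frac l{g(k)}\right).
\]
The function $g$ is increasing and log-convex, with $g(1)=v$ and $g(x+1)\le yg(x)$. The function $1/g(x)=\frac x2\coth\frac{tx}2-\frac x2$ is convex. Let $D(\pi)$ be the sum of $d(|B|,|B'|)$ over all unordered pairs of distinct blocks of $\pi$.

\begin{lem}\label{lem:split}
For $1\le j\le n-1$,
\[
(n-j)W_{j-1}\le\sum_{|\pi|=j+1}w(\pi)D(\pi),
\]
with equality when $G=K_n$.
\end{lem}
\emph{Proof:}
Fix a partition $\sigma$ with $j$ blocks, a block $B$, and distinct nodes $a,b\in B$. Write $\sigma_S$ for the partition obtained by splitting $B$ into $S$ and $B\setminus S$.

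Suppose that the components of $\hat G$ are given by $\sigma$, and let $S$ be the component of $a$ after $b$ is deleted. Then $S$ and $B\setminus S$ both induce connected graphs, and the edges between them form a nonempty set of edges at $b$. Conversely, these properties imply that $B$ induces a connected graph and that $S$ is the component just described. Therefore
\[
Q(\sigma)=\sum_{S:\ a\in S\subseteq B\setminus\{b\}}Q(\sigma_S)\big(y^{e(b,S)}-1\big),
\]
where $e(b,S)$ counts the edges of $G$ from $b$ to $S$. We have $e(b,S)\le|S|$, with equality for $K_n$. Summing over ordered pairs $(a,b)$ and dividing by $|B|$ gives
\[
(|B|-1)Q(\sigma)\le\sum_{\{S,B\setminus S\}}Q(\sigma_S)\,\frac{kl}{k+l}\,(y^k+y^l-2),
\]
where the sum is over unordered splits into nonempty parts of sizes $k$ and $l$. Since
\[
\frac{1-q^{k+l}}{(1-q^k)(1-q^l)}\cdot\frac{kl}{k+l}\,(y^k+y^l-2)=d(k,l),
\]
this says that $(|B|-1)w(\sigma)\le\sum w(\sigma_S)d(k,l)$. Now sum over $B$ and $\sigma$. On the left, $\sum_B(|B|-1)=n-j$. On the right, each partition with $j+1$ blocks appears once for each pair of its blocks.
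\hfill$\blacksquare$

\begin{lem}\label{lem:ratio}
Let $\kappa=v/(y^n-1)$. Every connected graph $G$ on $n$ nodes satisfies
\begin{equation}\label{eq:lower}
\frac{R(G^+)}{R(G)}\ge(1-q^n)(1+\kappa)^{n-1}\ge1+(np-1)q^{n-1}.
\end{equation}
For the complete graph we also have
\begin{equation}\label{eq:upper}
r_n\le(1-q^n)(1+1/n)^{n-1}<e\,(1-q^n).
\end{equation}
\end{lem}
\emph{Proof:}
Because $g$ is increasing, $k+l\le d(k,l)\le(k+l)g(n)/v$. If $|\pi|=j+1$, then the sum of $k+l$ over pairs of blocks is $jn$, so
\begin{equation}\label{eq:D}
jn\le D(\pi)\le j/\kappa .
\end{equation}
Lemma~\ref{lem:split} now gives $W_j\ge\binom{n-1}j\kappa^jW_0$, and for $K_n$ it also gives $W_j\le\binom{n-1}jn^{-j}W_0$. Summing these in~\eqref{eq:W} proves the first inequality in each of~\eqref{eq:lower} and~\eqref{eq:upper}. The second inequality in~\eqref{eq:lower} follows from Bernoulli's inequality and $(1-q^n)\kappa=pq^{n-1}$.
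\hfill$\blacksquare$

Locating the worst size to within a constant requires $r_n$ to higher precision than Proposition~\ref{prop:stepanov} provides. The equality case of Lemma~\ref{lem:split} supplies the extra order.

\begin{lem}\label{lem:expansion}
As $n\to\infty$, uniformly for $c=nt$ in compact subsets of $(0,\infty)$, and with $\rho=\rho(c)$,
\[
\log r_n=\Phi(c)+\frac1n\left(\frac{c\rho^2}{1-\rho}+\frac{\rho(c-\rho)}2\right)+o(1/n).
\]
\end{lem}
\emph{Proof:}
It suffices to treat sequences along which $c$ converges. In limiting expressions, $c$ and $\rho$ denote their limits. Take $G=K_n$ and let $\Pi$ be a random partition with law $w(\pi)/P_{n+1}$. Put
\[
J=|\Pi|-1,\qquad \Delta=J-\kappa D(\Pi),\qquad Z(z)=\Ex{z^J}.
\]
Then $\Delta\ge0$ by~\eqref{eq:D}, and $\Delta=0$ when $J=0$. Also $Z(0)=(1-q^n)/r_n>1/e$ by~\eqref{eq:upper}. Multiplying the identity in Lemma~\ref{lem:split} by $\kappa z^{j-1}$ and summing over $j$ gives
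\[
(1+\kappa z)Z'(z)=\kappa(n-1)Z(z)+\Ex{\Delta z^{J-1}} .
\]
Dividing by $(1+\kappa z)Z(z)$ and integrating, we obtain the exact formula
\begin{equation}\label{eq:exact}
\log r_n=\log(1-q^n)+(n-1)\log(1+\kappa)+\int_0^1\frac{\Ex{\Delta z^{J-1}}}{(1+\kappa z)Z(z)}\,dz .
\end{equation}
We evaluate the integral in three steps. Let $M$ be the number of nodes outside a largest block of $\Pi$, and let $k_1,\dots,k_J$ be the sizes of the other blocks.

First, $M$ has an exponential tail, uniformly in $n$. For $1\le k\le n/2$, the expected number of $k$-element sets that are unions of blocks is
\[
N_k=\binom nk\frac{P_{k+1}P_{n-k+1}\,q^{k(n-k)}}{P_{n+1}} .
\]
Proposition~\ref{prop:stepanov} gives $P_{n+1}\ge(1-q^n)^n/C$ for a constant $C$. Bounding the numerator by Lemma~\ref{lem:order}, and using the notation of Lemma~\ref{lem:tent}, we find
\[
N_k\le C\binom nk\theta(k)^k(1-\theta(k))^{n-k}\le C\exp\left(-\frac{\tau^2k}{2(1+\tau)}\right).
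\]
The last step is the Chernoff bound for a binomial variable whose mean, by~\eqref{eq:tent}, is at least $(1+\tau)k$. For $k\le n/2$ we have $\Prob{M=k}\le N_k$. If $M>n/2$, then some union of blocks has size in $[n/4,n/2]$, which has probability exponentially small in $n$. Since $M\le n$, the tail bound follows.

Second, we find the limiting law of the small blocks. Fix numbers $\nu_k$ of such blocks of each size $k$, with $M=\sum_k k\nu_k$ finite. For large $n$, the probability of this profile divided by $\Prob{J=0}$ is
\[
\frac{n!}{(n-M)!}\cdot\frac{P_{n-M}(1-q^{n-M})}{P_n(1-q^n)}\cdot q^{Mn+O(1)}\prod_k\frac1{\nu_k!}\left(\frac{P_k(1-q^k)}{k!}\right)^{\nu_k}.
\]
Cayley's formula gives $P_k(1-q^k)\sim k^{k-1}t^k$, and Proposition~\ref{prop:stepanov} gives $P_{n-M}/P_n\to e^{-M\Phi(c)}$. The displayed ratio thus tends to $\prod_k\mu_k^{\nu_k}/\nu_k!$, where $\mu_k=k^{k-1}(\rho e^{-\rho})^k/k!$. By tightness, the block counts converge to independent Poisson variables with means $\mu_k$. The standard identities for the tree function give $\sum_k\mu_k=\rho$ and $\sum_kk\mu_k=\rho/(1-\rho)$. In the limit, therefore, $J$ is Poisson with mean $\rho$ and $\Ex{M\mid J}=J/(1-\rho)$.

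Third, we expand $\Delta$. Write $D(\Pi)$ as the sum of $|B|\,g(|B|+|B'|)/g(|B'|)$ over ordered pairs of distinct blocks. The pair consisting of the largest block and the $i$th other block contributes
\begin{equation}\label{eq:bigterm}
\Big(1-\frac Mn\Big)\frac{g(n-M+k_i)}{g(n)}\cdot\frac{g(1)}{g(k_i)}
\end{equation}
to $\kappa D(\Pi)$. This is at least $(1-M/n)q^{2M}$, so $0\le n\Delta\le(1+2c)M^2$ for every partition. For a fixed profile, the relations $n(\log g)'(n)=c+\rho-1$ and $g(k)=t(1+kt/2+O(t^2))$ show that~\eqref{eq:bigterm} equals
\[
1-\frac1n\Big(M+(M-k_i)(c+\rho-1)+\frac c2(k_i-1)\Big)+o(1/n).
\]
The pairs in which $B$ is a small block contribute $(\rho JM+o(1))/n$ in total, since $n\kappa\to\rho$. Hence
\[
n\Delta\to c(J-1)M+(1-\rho)M+\frac c2(M-J).
\]
Under the limiting law, the conditional mean of this expression given $J$ is
\[
\frac{cJ(J-1)}{1-\rho}+J+\frac{c\rho J}{2(1-\rho)} .
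\]
The tail bound on $M$ and the bound $Z(z)>1/e$ justify passing to the limit in the expectation and in the integral. So $n$ times the integral in~\eqref{eq:exact} tends to
\[
\int_0^1\left(\frac{c\rho^2z}{1-\rho}+\rho+\frac{c\rho^2}{2(1-\rho)}\right)dz=\rho+\frac{c\rho^2}{1-\rho}.
\]
Finally, $\kappa=\frac\rho n\big(1+\frac c{2n}+O(n^{-2})\big)$, so that
\[
(n-1)\log(1+\kappa)=\rho+\frac1n\Big(\frac{\rho(c-\rho)}2-\rho\Big)+O(n^{-2}).
\]
Substitution in~\eqref{eq:exact} completes the proof.
\hfill$\blacksquare$

\section{Size Dependence of Connectivity for Random Graphs and Their Unions}\label{sec:main}
We now determine the shape of the sequence $(P_n)$, then the location and value of its minimum, and finally the consequences for unions.

\subsection{Solution to Problem~\ref{prob:main}}
Lemma~\ref{lem:monotone} controls $r_n$ for $p\le1/n$, and Lemma~\ref{lem:ratio} controls it for $p\ge1/n$. The two ranges meet exactly, which gives our main result.

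\begin{thm}\label{thm:valley}\emph{(Solution to Problem~\ref{prob:main})}
There are numbers $1=p_1>p_2>p_3>\cdots$, with $0<p_n\le1/n$, such that $P_{n+1}(p)-P_n(p)$ has the sign of $p-p_n$ for all $n\ge1$ and $p\in(0,1)$. Consequently, if $n^*=n^*(p)$ is the unique $n\ge2$ with $p_n\le p<p_{n-1}$, then
\[
P_1>P_2>\dots>P_{n^*}\le P_{n^*+1}<P_{n^*+2}<\cdots,
\]
with equality exactly when $p=p_{n^*}$.
\end{thm}
\emph{Proof:}
Since $r_1=p$, we take $p_1=1$. Let $n\ge2$. The function $npq^{n-1}$ is strictly increasing in $p$ on $(0,1/n]$, and by Lemma~\ref{lem:monotone} so is $r_n$. By~\eqref{eq:upper}, $r_n\to0$ as $p\to0$. By~\eqref{eq:lower}, $r_n\ge1$ at $p=1/n$ and $r_n>1$ for $p>1/n$. Thus $r_n-1$ has exactly one zero $p_n$ in $(0,1)$. This zero is at most $1/n$, and $r_n-1$ has the sign of $p-p_n$.

Now let $n\ge1$ and set $p=p_{n+1}$. Then $q\ge n/(n+1)$, and Lemma~\ref{lem:monotone} gives
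\[
1=r_{n+1}>\frac{(n+1)q}{n}\,r_n\ge r_n .
\]
Hence $p_{n+1}<p_n$.
\hfill$\blacksquare$

\subsection{Location and Depth of the Minimum}
The bound $p_n\le1/n$ can be improved to a sharp one, and the improvement holds for every underlying graph.

\begin{thm}\label{thm:half}
Let $G$ be a connected graph on $n\ge2$ nodes. If $(1-p)^{n-1}\le1/2$, then $R(G^+)\ge R(G)$. The inequality is strict for $n\ge4$. It is an equality when $G$ is $K_2$ or $K_3$ and $(1-p)^{n-1}=1/2$.
\end{thm}
\emph{Proof:}
For $n\le3$, the value of $D(\pi)$ depends only on $|\pi|$. Lemma~\ref{lem:split} then gives $R(G^+)/R(G)\ge r_n$, and the claims follow from~\eqref{eq:small}.

Let $m=n-1\ge3$ and $p_0=1-2^{-1/m}$. By~\eqref{eq:lower}, we may assume that $p_0\le p\le1/n$. By~\eqref{eq:W}, we must show that $\sum_{j\ge1}W_j>q^nR(G)$.

For fixed $s$, the function $(s-x)/g(x)$ is convex on $[1,s-1]$, being a product of nonnegative, decreasing, convex functions. So $d(k,s-k)$ is symmetric and convex in $k$, and
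\begin{equation}\label{eq:dmax}
d(k,s-k)\le d(1,s-1)=\frac{(s-1)g(s)}v+\frac{g(s)}{g(s-1)} .
\end{equation}
Since $y^m\ge2$, a partition with two blocks has $D(\pi)\le mg(n)(1/v+1)=mg(n)/p$. As $W_0=nq^ng(n)R(G)$, Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:W1}
W_1\ge npq^nR(G).
\end{equation}

Next, let $|\pi|=j+1\ge3$, so that any two blocks have total size $s\in[2,m]$. We first bound $D(\pi)$ at $p=p_0$, where $g(m)=1/m$ and $(\log g)'(m)=(2L-1)/m$. By log-convexity of $g$, the right side of~\eqref{eq:dmax} is at most the convex function
\[
\delta(s)=(s-1)g(s)/v+\gamma,\qquad \gamma=e^{(2L-1)/m}.
\]
Put $A=1/(mv)$. As $m$ grows, $v$ and $\gamma$ decrease and $A$ increases, so the values at $m=3$ give $v<0.26$, $1<\gamma<1.138$, and $A>1.282$. Therefore
\[
\frac{\delta(2)}2=\frac{1+v/2+\gamma}2<1.134<\frac{2A+1}3<\frac{(m-1)A+\gamma}m=\frac{\delta(m)}m .
\]
The chord of $\delta$ over $[2,m]$ thus has the form $\alpha s-\beta$ with $\beta>0$. Summing it over the pairs of blocks, and using $j\ge2$, we get
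\begin{align*}
D(\pi)&\le\alpha jn-\beta\,\frac{j(j+1)}2\le j\Big(\alpha n-\frac{3\beta}2\Big)=j\Big(\delta(m)+\frac{\delta(2)}2\Big)\\
&=j\Big(\frac1v-A+\gamma+\frac{\delta(2)}2\Big)<j\Big(\frac1v+1\Big)=\frac j{p_0}.
\end{align*}

To pass to $p\ge p_0$, observe that for $k\le m$ the quantity
\[
q^m\,\frac{g(k+l)}{g(l)}=q^{m-k}\cdot\frac l{k+l}\cdot\frac{1-q^{k+l}}{1-q^l}
\]
is increasing in $q$, because its last factor is the slope of the chord of $x\mapsto x^{(k+l)/l}$ over $[q^l,1]$. Hence $q^mD(\pi)$ decreases with $p$. With $\eta=2q^m\le1$, we obtain $D(\pi)\le j/(\eta p_0)$. Lemma~\ref{lem:split} then gives $W_j\ge\frac{n-j}j\eta p_0W_{j-1}$ for $j\ge2$, and so
\[
\sum_{j\ge1}W_j\ge W_1f(\eta p_0),\qquad f(x)=\frac{(1+x)^m-1}{mx}.
\]
We have $f(0)=1$, and the coefficient of $x^i$ in $f$ is at most $m^i/(i+1)!$. Thus $xf'(x)-f(x)\le-1+\sum_{i\ge2}1/i!<0$ on $(0,1/m]$, which implies $f(\eta p_0)\ge\eta f(p_0)$. Also $p\eta=2pq^m\ge p_0$, since $pq^m$ increases for $p\le1/n$. Together with~\eqref{eq:W1}, these bounds give
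\[
\sum_{j\ge1}W_j\ge q^nR(G)\,\frac nm\big((1+p_0)^m-1\big).
\]

It remains to check that $(1+p_0)^m>2-1/(m+1)$. We have
\[
(1+p_0)^m=2(1-p_0^2)^m\ge2-2mp_0^2,\qquad p_0\le\frac L{m+L/2},
\]
the latter because $1-e^{-x}\le x/(1+x/2)$. So it is enough that $(1-2L^2)m\ge2L^2-L$, which holds for $m\ge7$. For $m=3,4,5,6$, the value of $p_0$ exceeds $0.206$, $0.159$, $0.129$, $0.109$, respectively, and
\[
1.206^3>\tfrac74,\qquad1.159^4>\tfrac95,\qquad1.129^5>\tfrac{11}6,\qquad1.109^6>\tfrac{13}7 .
\]
\hfill$\blacksquare$

\begin{thm}\label{thm:location}
For every $p\in(0,1)$, the worst size satisfies
\begin{equation}\label{eq:window}
0.458/t<n^*(p)\le\lceil L/t\rceil+1 .
\end{equation}
Moreover, with $t_n=-\log(1-p_n)$,
\begin{equation}\label{eq:offset}
\lim_{n\to\infty}\Big(\frac L{t_n}-n\Big)=a^*:=\frac{L^2}{2(1-L)^2}=2.551\ldots
\end{equation}
Thus $n^*(p)=\lceil L/t-a^*+o(1)\rceil$ as $p\to0$, and $|n^*(p)-L/t|$ is bounded by an absolute constant on $(0,1)$.
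\end{thm}
\emph{Proof:}
Since $r_{n^*}\ge1$, Equation~\eqref{eq:upper} gives $1-q^{n^*}>1/e$, and hence $n^*t>0.458$. For $n=\lceil L/t\rceil+1$, Theorem~\ref{thm:half} gives $r_n\ge1$, and hence $n^*\le n$.

The same two results give $0.458<c_n\le nL/(n-1)$ for $c_n=nt_n$ and $n\ge2$. We may therefore apply Lemma~\ref{lem:expansion} at $p=p_n$, where $\log r_n=0$. It shows that $\Phi(c_n)\to0$, so $c_n\to L$ by~\eqref{eq:Phi}. It then shows that
\[
\big(2(1-L)+o(1)\big)\,n(L-c_n)=\frac{L^3}{1-L}+o(1).
\]
As $L/t_n-n=n(L-c_n)/c_n$, this proves~\eqref{eq:offset}. The remaining claims follow from $L/t_{n^*-1}<L/t\le L/t_{n^*}$, where $L/t_1=0$.
\hfill$\blacksquare$

\begin{remark}
Equation~\eqref{eq:offset} implies that $(1-p_n)^{n-1}\to1/2$. The constant $1/2$ in Theorem~\ref{thm:half} therefore cannot be increased, even if only large graphs are considered. \hfill$\lozenge$
\end{remark}

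Knowing where the minimum lies gives a bound that needs no information about the size of the network.

\begin{thm}\label{thm:depth}
For all $n\ge1$ and $p\in(0,1)$,
\[
P_n(p)\ge\frac1{32}\exp\left(-\frac{(\log2)^2}{|\log(1-p)|}\right).
\]
This is tight up to the constant: $\min_nP_n(p)\sim(1-L)e^{-L^2/t}$ as $p\to0$.
\end{thm}
\emph{Proof:}
It suffices to consider $n=n^*$. By~\eqref{eq:window}, $\tau=\tanh(nt/4)>0.113$, so $\tau(1+\tau)/4>1/32$. By~\eqref{eq:Phi}, $(1-q^n)^n\ge e^{-L^2/t}$. Lemma~\ref{lem:tent} now gives the bound.

As $p\to0$, Theorem~\ref{thm:location} gives $c=n^*t=L+O(t)$. Since $\Phi(L)=0$, we have $c\log(1-e^{-c})=-L^2+O(t^2)$, and Proposition~\ref{prop:stepanov} gives the asymptotic value.
\hfill$\blacksquare$

\subsection{Unions of Random Graphs}
\begin{thm}\label{thm:union}
Consider unions of $T$ independent random graphs with edge probability $p$.
\begin{enumerate}
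\item For any connected underlying graph $G$ on $n\ge2$ nodes, replacing $G$ by $G^+$ does not lower the probability of a connected union if $T\ge L/((n-1)t)$.
\item For complete underlying graphs whose size ranges over an interval of integers, the probability of a connected union is minimized at the size in that interval nearest to $n^*(1-q^T)$.
\item For $\epsilon\in(0,1/2]$, the union is connected with probability at least $1-\epsilon$ for complete underlying graphs of every size if and only if $T\ge\log\epsilon/\log(1-p)$.
\end{enumerate}
\end{thm}
\emph{Proof:}
The first two statements are Theorems~\ref{thm:half} and~\ref{thm:valley} with $1-q^T$ in place of $p$. In the third, the condition $q^T\le\epsilon$ is necessary because of the size $n=2$. It is sufficient because it implies $1-q^T\ge1/2=p_2$, so that $n=2$ is a worst size.
\hfill$\blacksquare$

\section{Specific Graph Results}\label{sec:specific}
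We illustrate the results with small complete graphs, and then show with stars that the single valley depends on the underlying graph.

\subsection{Complete Graph}
The classical recurrence $P_n=1-\sum_{k=1}^{n-1}\binom{n-1}{k-1}P_kq^{k(n-k)}$~\cite{gilbert59} extends~\eqref{eq:small} to
\begin{align*}
P_5-P_4&=2p^3q^3\,(2+5q+3q^2-6q^3-12q^4),\\
P_6-P_5&=p^4q^4\,(5+14q+36q^2+60q^3+30q^4-30q^5-120q^6-120q^7).
\end{align*}
The first crossing points are therefore as follows.
\[
\begin{array}{c|cccc}
n&2&3&4&5\\\hline
p_n&0.5000&0.2929&0.2026&0.1538\\
1-2^{-1/(n-1)}&0.5000&0.2929&0.2063&0.1591
\end{array}
\]
The last row is the upper bound on $p_n$ from Theorem~\ref{thm:half}. In Example~\ref{ex:quarter} we have $p_4<1/4<p_3$, so four agents form the worst network of any size, and the upper bound in~\eqref{eq:window} is attained. For $p>1/2$, the probability of connectedness increases strictly from $n=2$ onward. This range includes all edge probabilities plotted in~\cite{bjorkman19}.

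\subsection{Star Graph}
Let $G_1$ be a star with $N$ leaves and let $G_{j+1}=G_j^+$. By the matrix-tree theorem, $G_j$ has $s_j=(N+j)^{j-1}j^{N-1}$ spanning trees. If $G_j$ has $e_j$ edges, then
\[
q^{e_j}s_jp^{N+j-1}\le R(G_j)\le s_jp^{N+j-1}.
\]
Take $p=(3/5)^N$. As $N\to\infty$, these bounds give $R(G_2)/R(G_1)\to\infty$ and $R(G_3)/R(G_2)\to0$. For large $N$, the first added agent therefore helps and the second hurts. So Theorem~\ref{thm:valley}, unlike Theorem~\ref{thm:half}, does not extend to arbitrary starting graphs.

\section{Conclusion}\label{sec:conclusion}
For every edge probability, the probability that an Erd\H{o}s-R\'{e}nyi graph, or a union of such graphs, is connected has a single valley as a function of network size. The bottom of the valley lies within a bounded number of agents of the size at which a given agent is isolated with probability $1/2$. That bounded distance is explicit on the upper side, and we have not computed it on the lower side. It remains open whether the same shape holds for $k$-connectedness, or for underlying graphs such as the complete graph minus a cycle.

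\end{document}
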